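\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\syn}{\operatorname{syn}}

\begin{document}
\title{On the Exact Common Randomness Capacity of Two-way Channels with Noisy Side Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
We determine the common randomness (CR) capacity of an arbitrary finite two-way channel operated in parallel with $L$ copies of a fixed pair of noisy one-way links, for every $L$ above a finite threshold. The links must satisfy a regularity condition, which holds for nondegenerate binary symmetric and erasure channels, and the threshold is polylogarithmic in the alphabet sizes of the channel. No external randomness is used. The capacity is Hajizadeh's four-term outer bound, maximized over all \emph{joint} input distributions, and the strong converse holds. Among links with positive capacities and plentiful noise, we characterize those that make the bound tight for every channel. Next to enough such links, a receiver-decomposable (RD) channel adds exactly Shannon's outer bound on its sum rate to the CR capacity. We also show that the CR capacity of an RD channel can exceed its sum transmission capacity, and that the supremum of their ratio is $2$.

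\section{Introduction}
CR capacity was defined by Ahlswede and Csisz\'ar \cite{AC}. Venkatesan and Anantharam \cite{VA} found it for two deterministic terminals joined by two independent one-way channels. In their scheme each terminal extracts random bits from the noise it receives and sends them to its partner as a message. Hajizadeh \cite{Haj} posed the problem for intertwined channels, in which each output depends on both inputs, and gave a four-term outer bound for the RD class. Like Shannon's outer bound for transmission \cite{Sha}, it allows the two inputs to be arbitrarily correlated. Separated terminals have to pay for such correlation, and for this reason Shannon's bound is not tight in general \cite{ZBS}, \cite{HW}; see \cite{GK} for related bounds on CR and secret keys. We will see that ordinary noisy links can remove this cost completely when the goal is CR.

An example shows the effect. Alice and Bob share the binary multiplying channel (BMC), $Y_1=Y_2=X_1X_2$, and have no random source of their own. In each step they may also use $L$ binary erasure channels in each direction, with erasure probability $1/2$. The erasure links alone have CR capacity $L$ and sum transmission capacity $L$. Consider the following cases.
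\begin{itemize}
\item[i.] \emph{No links.} There is no noise, so the CR capacity is $0$. The sum transmission capacity is unknown and lies between $1.262$ and $1.279$ \cite{GG}. Shannon's outer bound on it is
\[
\Delta\triangleq 2\log\tfrac{1+\sqrt5}{2}=1.38848\ldots
\]
\item[ii.] \emph{Noise sent as messages.} A scheme like that of \cite{VA} is limited by the sum transmission capacity of the whole setting. We show that this is at most $L+1.382$ for every $L$.
\item[iii.] \emph{Clean links.} Let $L$ be even, and replace every two erasure links by a link that delivers one noiseless bit and two fresh fair coins. Capacities and noise entropies are unchanged. The CR capacity is then at most $L+1.382$.
\item[iv.] \emph{Erasure links, any scheme.} For all $L$ above a finite threshold, the CR capacity is exactly $L+\Delta$.
\end{itemize}
Thus the CR capacity can have a closed form, and exceed the transmission capacity, in a setting built around an unsolved channel. Cases iii and iv also show that the network equivalence theorem \cite{KEM}, by which a point-to-point link matters only through its capacity, has no counterpart for CR, even if the noise entropy is kept fixed.

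Our main result, Theorem \ref{thm:main}, extends case iv to every finite two-way channel, RD or not, and every regular pair of links. Theorem \ref{thm:dich} says exactly which links with positive capacities and plentiful noise have this effect. Theorem \ref{thm:two} gives the largest possible ratio of CR capacity to transmission capacity in the RD class. We do not obtain the CR capacity of a general channel without side links, and the constant in our threshold is very large.

The idea is as follows. To meet the outer bound, the inputs must have the optimal joint law, and each terminal must know nothing about its partner's input beyond what its own input implies. This is a problem of secure two-party sampling, which noisy links can solve. The sampling protocol consumes much communication and randomness. However, if its messages are compressed and its records are exchanged after the channel has been used, everything it consumed comes back as CR. Its net cost is zero.

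Several ingredients are known. Computation on additive shares is from \cite{GMW}, \cite{Bea}, and its use with switching networks from \cite{MS}. Secure computation from noise goes back to \cite{CK}, and constant rates were obtained in \cite{HIKN}, \cite{IKOS}. Lemma \ref{lem:mult} is a version of those results, which we prove in the form needed here. Exchanging all records is the omniscience method of \cite{CN}, and compressing auxiliary exchanges resembles Schalkwijk's bootstrapping \cite{Sch}. What we add is the observation that secure sampling is free in CR generation, together with a sampler whose cost per sample stays bounded as its leakage vanishes, for arbitrary real probabilities. The sampler is what gives equality at a finite $L$.

\section{Definition}
All alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. Terminals T1 and T2 are joined by a memoryless two-way channel $W(y_1,y_2|x_1,x_2)$. It is \emph{RD} if $Y_1$ and $Y_2$ are independent given $(X_1,X_2)$.

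In a strategy of length $n$, each input of a terminal is a deterministic function of its earlier outputs. At the end the terminals compute $\Phi(Y_1^n)$ and $\Psi(Y_2^n)$ in $[1:K]\cup\{e\}$. Following \cite{VA}, \cite{Haj}, this is an $(n,K,\lambda)$ strategy if
\begin{equation}\label{eq:def}
\frac{1-\lambda}{K}\le \Pr\{\Phi=\Psi=l\}\le\frac{1+\lambda}{K},\qquad l\in[1:K].
\end{equation}
A rate $R$ is achievable if there are $(n,K_n,\lambda_n)$ strategies with $\lambda_n\to0$ and $\liminf\frac1n\log K_n\ge R$. The supremum of such rates is $\CR(W)$. We write $\SUM(W)$ for the largest sum rate in Shannon's transmission capacity region.

For a joint input law $p$, put
\begin{align*}
A(p)&=H(Y_1,Y_2|X_1,X_2),\qquad B(p)=H(Y_1|X_1),\qquad C(p)=H(Y_2|X_2),\\
D(p)&=B(p)+C(p)-A(p)\\
&=I(X_2;Y_1|X_1)+I(X_1;Y_2|X_2)+I(Y_1;Y_2|X_1,X_2),
\end{align*}
and
\[
\bar R(W)=\max_p\min\{A(p),B(p),C(p),D(p)\}.
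\]
For an RD channel, $\max_pD(p)$ is Shannon's outer bound on the sum rate, and $\bar R(W)$ is the bound of \cite{Haj}. Indeed, the auxiliary variables of \cite{Haj} only add conditioning to $B$ and $C$, so it is optimal to take them equal to the inputs. We measure the size of $W$ by
\[
w=\max\{1,\lceil\log|\mathcal X_1|\rceil+\lceil\log|\mathcal X_2|\rceil\},\qquad
\Lambda(W)=w^2+\log(|\mathcal Y_1||\mathcal Y_2|).
\]

A \emph{pair of links} $V=(V_1,V_2)$ consists of two independent discrete memoryless channels, where $V_k$ delivers to T$k$ from the other terminal. If $V_k$ has input $S\sim P_k$ and output $O$, write $N_k=H(O|S)$ and $I_k=I(S;O)$. The two-way channel $W\otimes V^L$ offers, in each step, one use of $W$ and $L$ uses of each link, with independent noises. It is RD if $W$ is. For $P=(P_1,P_2)$ define
\begin{equation}\label{eq:RL}
\begin{split}
R_L(p,P)=\min\{&A(p)+L(N_1+N_2),\ B(p)+L(N_1+I_1),\\
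&C(p)+L(N_2+I_2),\ D(p)+L(I_1+I_2)\}.
\end{split}
\end{equation}
The theorem of \cite{VA} is $\CR(V)=\max_PF(P)$, where
\[
F(P)=\min\{N_1,I_2\}+\min\{N_2,I_1\}
\]
is the smallest of the four coefficients of $L$ in \eqref{eq:RL}.

\begin{definition}\label{def:reg}
An input law of a link is \emph{overlapping} if its support contains two letters whose output laws are different and have intersecting supports. A pair $P$ is \emph{active} if $N_1,N_2,I_1,I_2>0$ and at least one of $P_1,P_2$ is overlapping. The links are \emph{regular} if
\begin{itemize}
\item[(a)] every maximizer of $F$ is active, or
\item[(b)] some active pair maximizes $N_1,N_2,I_1,I_2$ simultaneously.
\end{itemize}
\end{definition}
For instance, (b) holds with uniform inputs if each link is a binary symmetric channel with crossover probability in $(0,1/2)$ or an erasure channel with erasure probability in $(0,1)$.

\section{Outer Bound}
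We need the bound of \cite{Haj} for all channels and in strong form. A counting argument in the spirit of \cite{VA} gives both. Fix $\lambda<1$ and an $(n,K,\lambda)$ strategy, and write $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$. For each $(x,y)$, the variables
\[
1\{X_i=x\}\bigl(1\{Y_i=y\}-W(y|x)\bigr)
\]
are bounded martingale differences. By Chebyshev's inequality, with probability $1-o(1)$ the joint type $\tau$ of inputs and outputs satisfies $|\tau(x,y)-\tau(x)W(y|x)|\le n^{-1/3}$ for all $x,y$.

The event $\Phi=\Psi\ne e$ has probability at least $1-\lambda$. Hence, for one such type $\tau$, the set $E$ of possible pairs $(y_1^n,y_2^n)$ with type $\tau$ and $\Phi=\Psi\ne e$ has probability $\theta\ge n^{-O(1)}$. Put
\[
a=-\sum_{x,y}\tau(x,y)\log W(y|x),\qquad b=H_\tau(Y_1|X_1),\qquad c=H_\tau(Y_2|X_2).
\]
Every pair in $E$ has probability $2^{-na}$. Since $x_{1,i}$ is determined by $y_1^{i-1}$, the product $\prod_i\tau(y_{1,i}|x_{1,i})$ is a probability distribution on $y_1^n$, if undefined conditional laws are filled in arbitrarily. It gives mass $2^{-nb}$ to every first coordinate in $E$. So $E$ has at most $2^{nb}$ first coordinates, and likewise at most $2^{nc}$ second coordinates.

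Let $E_l$ be the part of $E$ where $\Phi=l$, and let $E_l'$, $E_l''$ be its two projections. The sets $E_l'$ are disjoint, and so are the sets $E_l''$. By \eqref{eq:def}, $|E_l|\le 2^{na+1}/K$, so at least $\theta K/2$ of the $E_l$ are nonempty. Therefore
\[
K\le 2^{na+1},\qquad K\le 2^{n\min\{b,c\}+1}/\theta .
\]
Also $|E_l|\le|E_l'||E_l''|$, and the Cauchy--Schwarz inequality gives
\[
\theta2^{na}=\sum_l|E_l|\le\Bigl(\frac{2^{na+1}}{K}\Bigr)^{1/2}\sum_l(|E_l'||E_l''|)^{1/2}\le\Bigl(\frac{2^{n(a+b+c)+1}}{K}\Bigr)^{1/2}.
\]
That is, $K\le 2^{n(b+c-a)+1}/\theta^2$. Finally, $a,b,c$ are within $o(1)$ of $A(p),B(p),C(p)$, where $p$ is the input marginal of $\tau$. Thus $\log K\le n\bar R(W)+o(n)$.

Now take any joint input law for $W\otimes V^L$. Let $p$ be its marginal on $W$, and let $P_k$ be the average of its $L$ marginals on $V_k$. Replacing the law by $p\times P_1^L\times P_2^L$ leaves $A$ unchanged. It does not decrease $B$ or $C$, by subadditivity and concavity of entropy, and so it does not decrease $D$. This proves the following.

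\begin{lemma}\label{lem:outer}
For every two-way channel $W$ and fixed $\lambda<1$, all $(n,K,\lambda)$ strategies satisfy $\log K\le n\bar R(W)+o(n)$. Moreover, $\bar R(W\otimes V^L)=\max_{p,P}R_L(p,P)$.
\end{lemma}

\section{Inner Bound}
Fix an active pair $P$. By symmetry assume that $P_2$, the input law of the link from T1 to T2, is overlapping.

We first work in an idealized model. Each terminal keeps a record $\Gamma_k$, initially empty. A \emph{protocol} is a fixed finite list of steps of the following four kinds.
\begin{itemize}
\item \emph{Draw.} A terminal appends a fresh random variable with a prescribed law on a finite set.
\item \emph{Message.} A function of one record is appended to the other record.
\item \emph{Probe.} T1 draws $S\sim P_2$ and sends it uncoded through $V_2$, and T2 appends the output.
\item \emph{Use of $W$.} Each terminal computes a string of inputs from its record and appends the string of outputs that it receives.
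\end{itemize}
Call a list of steps \emph{blind} if, for $k=1,2$, the new record of T$k$ is a function of its old record and of a variable $\xi_k$ that is independent of the pair of old records. If $Z$ is any function of the pair of old records, then $I(Z;\Gamma_k,\xi_k)=I(Z;\Gamma_k)$. So blind steps do not increase $I(Z;\Gamma_k)$.

\subsection{Blind multiplication}
Suppose that T1 can compute $x\in\F_2^m$ from its record and T2 can compute $y\in\F_2^m$ from its record. We want blind steps that give them additive shares of the coordinatewise product $x*y$.

We use the following theorem of Randriambololona \cite[Th.~1]{Ran}. There are $\rho>0$ and binary linear codes $\mathcal C$, of lengths $\nu\to\infty$ and dimensions $m\ge\rho\nu$, such that the span $\mathcal C^{(2)}$ of all coordinatewise products of two codewords has minimum distance at least $\rho\nu$.

Choose letters $s_0,s_1$ witnessing the overlap, with a common output $o_0$. Their output laws are not proportional, so there is another output $o_1$ for which the matrix $\mu_{ij}=P_2(s_i)V_2(o_j|s_i)$ is nonsingular. After exchanging $s_0$ and $s_1$ if necessary,
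\[
\mu\triangleq\mu_{00}\mu_{01}\mu_{10}>0,\qquad \gamma\triangleq\frac{\mu_{00}\mu_{11}}{\mu_{01}\mu_{10}}\in[0,1).
\]
In a triple of probes, say that T1 \emph{sees} $i\in\{0,1\}$ if its letters are $(s_i,s_{1-i},s_0)$, and that T2 sees $j$ if its letters are $(o_j,o_0,o_{1-j})$. With $0^0=1$, the probability that they see $i$ and $j$ is
\[
\mu_{ij}\,\mu_{1-i,0}\,\mu_{0,1-j}=\mu\gamma^{ij}.
\]

Fix $r\ge1$ with $\delta\triangleq\gamma^r/(1+\gamma^r)<\rho/4$. A \emph{trial} consists of $r$ triples for each of the eight quadruples $(u^*,a^*,v^*,b^*)\in\F_2^4$ with $a^*+b^*\ne u^*v^*$. T1 accepts the trial with label $(u,a)$ if in every triple it sees $1\{(u,a)=(u^*,a^*)\}$. T2 accepts with label $(v,b)$ if in every triple it sees $1\{(v,b)=(v^*,b^*)\}$. A label determines the terminal's whole string of letters, and different labels give different strings.

The probability that both accept with given labels is $\mu^{8r}$ if $a+b=uv$, and $\mu^{8r}\gamma^r$ otherwise. So both accept with probability $\pi_0\ge8\mu^{8r}$. Given that they do,
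\begin{equation}\label{eq:box}
a+b=uv+z,
\end{equation}
where $u,v,a,z$ are independent, $u,v,a$ are uniform, and $\Pr\{z=1\}=\delta$.

The terminals run $\lceil2\nu/\pi_0\rceil$ trials, and each announces which ones it accepts. If fewer than $\nu$ are accepted by both, all remaining messages and both shares are set to zero. This has vanishing probability. Otherwise the first $\nu$ such trials give vectors $u,a,v,b,z\in\F_2^\nu$ that satisfy \eqref{eq:box} independently in each coordinate.

Let $\tilde x,\tilde y\in\mathcal C$ be systematic encodings of $x,y$. T1 sends $x'=\tilde x+u$ and T2 sends $y'=\tilde y+v$. They compute, respectively,
\[
\alpha=\tilde x*y'+a,\qquad \beta=x'*v+b,\qquad\text{so that}\qquad \alpha+\beta=\tilde x*\tilde y+z .
\]
T2 sends the syndrome $\syn\beta$ with respect to $\mathcal C^{(2)}$. T1 obtains $\syn z=\syn\alpha+\syn\beta$ and adds to $\alpha$ a lightest vector with this syndrome. That vector is $z$ whenever $z$ has weight below $\rho\nu/2$, which has probability tending to $1$. The systematic coordinates of the two shares then sum to $x*y$.

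To check blindness, let $\xi_1$ consist of the announcements, the probe letters of T1, $y'$ and $\syn z$. Let $\xi_2$ consist of the announcements, the probe letters of T2 and $x'$. (If too few trials were accepted, set $\syn z=0$.) Each new record is a function of the old one and $\xi_k$. The trials are independent of the old records, and they remain mutually independent given the announcements. The mask $v$ is uniform and independent of $(u,a,z)$, and the mask $u$ is uniform and independent of $(v,b)$. Hence the law of each $\xi_k$ is the same for all values of the two old records.

At most $72rm/(\rho\pi_0)$ probes were used. Since $\gamma$ and $r$ do not depend on $P_2$, we have the following.

\begin{lemma}\label{lem:mult}
There is a constant $\kappa$, valid on a neighborhood of $P$, such that for infinitely many $m$ the terminals can compute additive shares of $x*y$, for $x,y\in\F_2^m$, by blind steps consisting of messages and at most $\kappa m$ probes. The error probability is at most $\varepsilon_m$, where $\varepsilon_m\to0$.
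\end{lemma}

\subsection{A sampler of linear size}
A \emph{switch} takes two data bits and exchanges them if a control bit is $1$. We build a circuit from wires, constant zeros and switches that expands a short seed into i.i.d.\ samples of any law $p$ on $\{0,1\}^w$. It uses repeatedly the fact that an i.i.d.\ string is a uniformly shuffled copy of its multiset of letters. Put
\[
w_0=w,\qquad k_j=2^{w_j}(2^{10w_j}-1),\qquad w_{j+1}=10w_j^2\,2^{w_j}.
\]
A \emph{$j$-word} is a string of $w_j$ bits. Read a $(j+1)$-word as $10w_j$ lists, numbered $i=0,\ldots,10w_j-1$, each containing $2^{w_j}$ $j$-words. Its \emph{expansion} repeats each entry of list $i$ exactly $2^i$ times. This produces $k_j$ $j$-words and needs only wires.

Every multiset of $k_j$ $j$-words is the multiset of some expansion. To see this, fill the lists greedily, from the largest $i$ down. When an entry of list $i$ is to be filled, at least $2^i+2^{w_j}(2^i-1)$ words are unassigned. There are only $2^{w_j}$ possible values, so some value occurs at least $2^i$ times among them.

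Fix one such $(j+1)$-word for each multiset. Let $p_0=p$, and let $p_{j+1}$ be the law of the word representing $k_j$ independent samples of $p_j$. By exchangeability, expanding a sample of $p_{j+1}$ and permuting the result uniformly gives exactly $k_j$ independent samples of $p_j$.

Fix a depth $J$, and set $n_J=1$ and $n_j=k_jn_{j+1}$. The seed is one $J$-word $M\sim p_J$. For $j=J-1,\ldots,0$, expand each of the $n_{j+1}$ current words. Permute each resulting group of $k_j$ words twice, first by a uniform permutation belonging to T1 and then by one belonging to T2. All permutations are independent of each other and of $M$. Given all the permutations of one terminal, the composed permutations are still independent and uniform. By downward induction, the output then consists of $n_0$ independent samples of $p$.

A Bene\v{s} network \cite{Ben} realizes every permutation of $2^i$ items with fewer than $i2^i$ exchanges. Pad each group with zero words, which are kept fixed, to size $2^{11w_j}\le2k_j$. One exchange of words takes $w_j$ switches, so level $j$ needs at most $44w_j^2n_j$ switches in all. Furthermore,
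\[
\frac{n_{j+1}w_{j+1}^2}{n_jw_j^2}=\frac{100\,w_j^2\,2^{w_j}}{2^{10w_j}-1}\le\frac12 .
\]
Summing over the levels, and using $w_J\le n_Jw_J^2$, we obtain the following.

\begin{lemma}\label{lem:samp}
For every $J\ge1$ and every law $p$ on $\{0,1\}^w$ there are $n_0$ and a circuit with $Q\le88w^2n_0$ switches, with the following properties. Its inputs are a seed $M$ of at most $2^{-J}w^2n_0$ bits and two control strings $U_1,U_2$ of total length at most $Q$, all three independent. Its output has law $p^{n_0}$ given any value of $U_1$, and also given any value of $U_2$.
\end{lemma}

\subsection{The protocol}\label{sec:prot}
Encode the input pairs of $W$ as $w$-bit strings, with separate bits for the two inputs, and fix $p$. The terminals run $m$ independent copies of the sampler. T1 draws the copies of $(M,U_1)$ and T2 draws those of $U_2$. Let $n'=mn_0$, and let $Z=(Z_1,Z_2)\sim p^{n'}$ be the two input strings that these draws determine. By Lemma \ref{lem:samp},
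\begin{equation}\label{eq:leak}
I(Z;\Gamma_1)\le mH(M)\le2^{-J}w^2n',\qquad I(Z;\Gamma_2)=0 .
\end{equation}

They evaluate the circuits on additive shares over $\F_2$, starting from the shares $(M,0)$. A switch with data $f,f'$ and control $\sigma$ adds $\sigma(f+f')$ to both data bits. The owner of $\sigma$ multiplies its own share of $f+f'$ by $\sigma$ locally. What remains is the product of a bit known to T1 and a bit known to T2. So one application of Lemma \ref{lem:mult} evaluates a given switch in all $m$ copies. After $Q$ applications, \eqref{eq:leak} still holds by blindness, and the terminals have shares of a string $\hat Z=(\hat Z_1,\hat Z_2)$ with $\Pr\{\hat Z\ne Z\}\le Q\varepsilon_m$. Let $\Gamma_1,\Gamma_2$ denote the records at this moment.

Next, T2 sends its share of $\hat Z_1$ and T1 sends its share of $\hat Z_2$. The record of T$k$ is now equivalent to $(\Gamma_k,\hat Z_k)$. They use $W$ for $n'$ steps with inputs $\hat Z_1,\hat Z_2$, replacing any invalid word by a fixed letter, and receive $\mathbf Y=(\mathbf Y_1,\mathbf Y_2)$. Finally, each sends its entire record to the other. Define
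\[
n'A'=H(\mathbf Y|\Gamma_1,\Gamma_2),\quad n'B'=H(\mathbf Y_1|\Gamma_1,\hat Z_1),\quad n'C'=H(\mathbf Y_2|\Gamma_2,\hat Z_2),
\]
and $D'=B'+C'-A'$.

To evaluate these, let $\mathbf Y^\circ$ have law $W^{n'}(\cdot|Z)$ given the records, coupled so that $\mathbf Y^\circ=\mathbf Y$ when $\hat Z=Z$. By Fano's inequality, replacing $(\hat Z,\mathbf Y)$ by $(Z,\mathbf Y^\circ)$ changes each of the three entropies by at most $2+2Q\varepsilon_mn'\Lambda(W)$. We have $H(\mathbf Y^\circ|\Gamma_1,\Gamma_2)=n'A(p)$, and
\[
0\le H(\mathbf Y_k^\circ|Z_k)-H(\mathbf Y_k^\circ|\Gamma_k,Z_k)\le I(Z,\mathbf Y^\circ;\Gamma_k)=I(Z;\Gamma_k)\le2^{-J}w^2n' .
\]
So, by taking first $J$ and then $m$ large, we make $A',B',C',D'$ arbitrarily close to $A(p)$, $B(p)$, $C(p)$, $D(p)$.

We now count the resources. Let $n'\ell$ be the number of probes. Let $n'd_k$ be the entropy of all draws of T$k$, including probe inputs. Let $n'c_k$ be the sum, over all messages to T$k$, of the entropy of the message given the record of T$k$ just before it. The two final records determine each other; let $n'H_*$ be their entropy. The chain rule, applied to the joint record and to each record separately, gives
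\begin{align}
H_*&=d_1+d_2+\ell N_2+A',\label{eq:a}\\
H_*&=d_1+c_1+B',\label{eq:b}\\
H_*&=d_2+c_2+\ell(N_2+I_2)+C'.\label{eq:c}
\end{align}
Adding the last two and subtracting the first,
\begin{equation}\label{eq:d}
H_*=c_1+c_2+\ell I_2+D'.
\end{equation}
These identities express that the protocol wastes nothing.

By Lemmas \ref{lem:mult} and \ref{lem:samp}, $\ell\le88\kappa w^2$ and $d_1+d_2\le89w^2+\ell H(P_2)$. Then \eqref{eq:a} bounds $H_*$, and \eqref{eq:b}, \eqref{eq:c} give $c_k\le H_*$. So $\ell,d_k,c_k$ are all at most a constant times $\Lambda(W)$, where the constant does not depend on $W,p,J$ or $m$. Since $P$ is active, there is a constant $c_0$, valid on a neighborhood of $P$, such that for $L\ge c_0\Lambda(W)$ the four surpluses
\begin{equation}\label{eq:surplus}
\begin{aligned}
\hat N_1&=LN_1-d_1,&\qquad \hat N_2&=(L-\ell)N_2-d_2,\\
\hat I_1&=LI_1-c_1,&\qquad \hat I_2&=(L-\ell)I_2-c_2
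\end{aligned}
\end{equation}
are positive.

\subsection{The strategy}
Fix such an $L$ and the protocol of Section \ref{sec:prot}, and let $g$ be its number of steps. We turn it into a deterministic strategy using the following standard facts \cite{CsK}, \cite{Han}. In each of them $\eta>0$ is arbitrary, and the error probability or total variation error vanishes as the length $t$ grows.
\begin{itemize}
\item There are constant composition codes for $V_k$, with composition tending to $P_k$, of rate $I_k-\eta$ and vanishing maximal error.
\item From $t$ i.i.d.\ copies of a variable $S$ one can extract $t(H(S)-\eta)$ fair bits, and from $t(H(S)+\eta)$ fair bits one can generate $t$ such copies.
\item For i.i.d.\ pairs $(S,S')$, a description of $S^t$ of length $t(H(S|S')+\eta)$ suffices for a decoder that knows $(S')^t$ (Slepian--Wolf).
\end{itemize}

Divide time into blocks of $tn'$ steps. In each block, reserve $\ell tn'$ uses of $V_2$ for probes, and let the other uses of each link carry one constant composition codeword. The receiver decodes it and sorts its outputs according to the letters of the codeword. When sorted by the true codeword, the outputs form independent i.i.d.\ strings whose law does not depend on the message. Fair bits can be extracted from these strings. So, up to vanishing error and an arbitrarily small loss in rate, each block provides noiseless pipes to T1 and T2 of rates $LI_1$ and $(L-\ell)I_2$. It also provides fresh private fair bits at rates $LN_1$ and $(L-\ell)N_2$. These bits are used in the next block.

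The first block carries fixed codewords and only supplies bits. A \emph{batch} is $t$ independent copies of the protocol. Run $G$ batches, with batch $i$ performing step $j$ in block $i+j$. Draws are generated from the private bits, messages are Slepian--Wolf coded and sent through the pipes, and idle inputs are fixed. Each step of the protocol occurs at most once in each block. So $W$ is needed at most $tn'$ times per block, and by \eqref{eq:surplus} the probes, bits and pipes suffice when $\eta$ is small. In every block after the first, each terminal also sends as many unused private bits as the rest of its outgoing pipe allows.

The number of approximations made does not depend on $t$. Hence the execution can be coupled, with probability $1-o(1)$, to an ideal one. In the ideal execution both terminals know $Gt$ i.i.d.\ final records and, independently of these, the surplus fair bits that were sent. They extract fair bits from the records. Letting $t\to\infty$, and then $\eta\to0$ and $G\to\infty$, the rate approaches
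\[
H_*+\min\{\hat N_1,\hat I_2\}+\min\{\hat N_2,\hat I_1\}.
\]
Expanding the two minima and using \eqref{eq:a}--\eqref{eq:d}, this equals
\[
\min\{A'+L(N_1+N_2),\ B'+L(N_1+I_1),\ C'+L(N_2+I_2),\ D'+L(I_1+I_2)\}.
\]

It remains to meet the pointwise condition \eqref{eq:def}. So far $q_l=\Pr\{\Phi=\Psi=l\}$ satisfies $\sum_l|q_l-1/K|\le\zeta^2$, with $\zeta\to0$. At most $\zeta K$ values have $|q_l-1/K|>\zeta/K$. Map these to $e$ and relabel the others. Then \eqref{eq:def} holds with $\lambda=2\zeta$, at the same rate. Intermediate lengths are handled by idling. Since the condition on $L$ does not involve $J$ or $m$, we may now let these grow with $L$ fixed. We have proved the following.

\begin{theorem}\label{thm:inner}
For every active pair $P$ there is a constant $c_0$, depending only on $V$ and $P$ and valid on a neighborhood of $P$, such that
\[
\CR(W\otimes V^L)\ge\max_pR_L(p,P)
\]
for every two-way channel $W$ and every $L\ge c_0\Lambda(W)$.
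\end{theorem}

\section{CR Capacity}
Let the links be regular. In case (b) of Definition \ref{def:reg}, a single active pair maximizes $R_L(p,\cdot)$ for all $p$ and $L$, so Theorem \ref{thm:inner} meets Lemma \ref{lem:outer}.

In case (a), note that the active pairs form a relatively open set. So for some $\eta>0$, the compact set $\mathcal P=\{P:F(P)\ge\max F-\eta\}$ consists of active pairs, and one constant $c_0$ serves all of $\mathcal P$. Each of $A,B,C,D$ lies in $[0,\Lambda(W)]$, and therefore
\[
LF(P)\le R_L(p,P)\le LF(P)+\Lambda(W).
\]
If $L\ge\Lambda(W)/\eta$, every maximizer of $R_L$ has $P\in\mathcal P$, and the two bounds meet again. We arrive at the main result.

\begin{theorem}\label{thm:main}
For every regular pair of links $V$ there is a constant $c(V)$ such that, for every finite two-way channel $W$ and every $L\ge c(V)\Lambda(W)$,
\[
\CR(W\otimes V^L)=\bar R(W\otimes V^L)=\max_{p,P}R_L(p,P),
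\]
where $p$ ranges over all joint laws of $(X_1,X_2)$. No larger rate is possible for any fixed $\lambda<1$.
\end{theorem}

We compare this with the capacity of Venkatesan and Anantharam. Let both links be the four-letter noisy typewriter, which adds a fair bit to its input modulo $4$. Uniform inputs are overlapping and give the maximal values $N_k=I_k=1$. All four coefficients of $L$ in \eqref{eq:RL} then equal $2$, which gives the following.

\begin{corollary}\label{cor:type}
For four-letter typewriter links, every two-way channel $W$ and every $L\ge c(V)\Lambda(W)$,
\[
\CR(W\otimes V^L)=\CR(V^L)+\bar R(W),\qquad \CR(V^L)=2L .
\]
\end{corollary}
So the bound of \cite{Haj} is exactly the amount of CR that $W$ adds to this decomposing setting. In the terminology of \cite{WY}, it plays the role of a potential capacity. In particular, no smaller outer bound can increase by at most $2L$ whenever $L$ pairs of typewriter links are added.

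\subsection{Which links make the bound tight}
Say that the links have \emph{plentiful noise} if every input letter of each link has output entropy larger than the capacity of the other link. This can always be arranged, without changing capacities or overlaps, by appending fresh coins to the outputs. Suppose this holds, and that the capacities $I_1^*,I_2^*$ are positive.

Suppose first that one of the links has an overlapping capacity-achieving law. Together with a capacity-achieving law of the other link, it forms an active pair. For this pair the last coefficient of $L$ in \eqref{eq:RL} is strictly the smallest. Theorem \ref{thm:inner} and Lemma \ref{lem:outer} then give, for every $W$ and all large $L$,
\begin{equation}\label{eq:shannon}
\CR(W\otimes V^L)=L(I_1^*+I_2^*)+\max_pD(p).
\end{equation}

For the opposite direction we use two bounds of a familiar kind \cite{ZBS}, \cite{HW}. Consider any RD channel, possibly time-varying. Allow the terminals independent private variables $\omega_1,\omega_2$, and put $\Gamma_k=(\omega_k,Y_k^n)$. Let $p_i$ be the input law at time $i$. The chain rule gives $H(\Gamma_1)\le H(\omega_1)+\sum_iB(p_i)$, a similar bound for $\Gamma_2$, and $H(\Gamma_1,\Gamma_2)=H(\omega_1,\omega_2)+\sum_iA(p_i)$. Moreover, given both input sequences up to any time, the joint probability of the two records up to that time factorizes, so these records are conditionally independent. Hence
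\begin{equation}\label{eq:two}
I(\Gamma_1;\Gamma_2)\le\sum_iD(p_i),\qquad I(\Gamma_1;\Gamma_2)\le H(\text{all inputs}),
\end{equation}
and the two current inputs are independent given all past inputs.

Apply this to the BMC with links. For the BMC,
\[
D(p)=\Pr\{X_1=1\}H(X_2|X_1=1)+\Pr\{X_2=1\}H(X_1|X_2=1).
\]
This does not involve $p(0,0)$ and is homogeneous of degree one in the other three masses. By symmetry and concavity its maximum is $\max_z2h(z)/(1+z)=\Delta$. Thus $D(p)\le(1-p(0,0))\Delta$.

Let $\phi(z)=h(\min\{\sqrt z,1/2\})$, which is concave and nondecreasing. Two independent bits that equal $0$ with probabilities $a$ and $b$ have entropy $h(a)+h(b)\le1+\phi(ab)$. Let $\pi$ be the time average of $\Pr\{X_1=X_2=0\}$, and let $\bar P_k$ be the average input law of $V_k$. By \eqref{eq:two} and Jensen's inequality,
\begin{align}
\tfrac1nI(\Gamma_1;\Gamma_2)&\le(1-\pi)\Delta+L\bigl(I_1(\bar P_1)+I_2(\bar P_2)\bigr),\label{eq:u1}\\
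\tfrac1nI(\Gamma_1;\Gamma_2)&\le1+\phi(\pi)+L\bigl(H(\bar P_1)+H(\bar P_2)\bigr).\label{eq:u2}
\end{align}
These bound the CR rate, because \eqref{eq:def} and Fano's inequality give $I(\Gamma_1;\Gamma_2)\ge(1-3\lambda)\log K-O(1)$.

Now suppose that neither link has an overlapping capacity-achieving law. We may assume that strategies use only one representative of any set of link letters with the same output law. The representatives in the support of a capacity-achieving law have disjoint sets of outputs, so the entropy of that law equals the capacity. If the rate $L(I_1^*+I_2^*)+\Delta$ were approached, then \eqref{eq:u1} would force, along a subsequence, $\pi\to0$ and convergence of each $\bar P_k$ to a capacity-achieving law. Then \eqref{eq:u2} would give $\Delta\le1$, which is false. This establishes the following.

\begin{theorem}\label{thm:dich}
For links with positive capacities and plentiful noise, the following are equivalent.
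\begin{itemize}
\item[i.] At least one link has an overlapping capacity-achieving input law.
\item[ii.] For every two-way channel $W$, \eqref{eq:shannon} holds for all sufficiently large $L$.
\item[iii.] For the BMC, \eqref{eq:shannon} holds for some $L$.
\end{itemize}
\end{theorem}

We can now verify the example of the Introduction. Case iv is \eqref{eq:shannon}. Considering $\pi\ge1/200$ and $\pi<1/200$ separately gives
\begin{equation}\label{eq:num}
\min\{(1-\pi)\Delta,\ 1+\phi(\pi)\}<1.382 .
\end{equation}
Each noiseless binary link contributes at most one bit to either of \eqref{eq:u1} and \eqref{eq:u2}, which proves case iii. For case ii, let $\omega_1,\omega_2$ be the messages and condition on the entire erasure pattern, which is independent of them. Given the pattern, each link use is either absent or a noiseless bit, and on average $nL$ uses are present. Apply \eqref{eq:two} and \eqref{eq:num} for each pattern, and average. Both terminals learn both messages, so Fano's inequality bounds the sum rate by $L+1.382$.

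\section{Comparison with the Transmission Capacity}
For decomposing channels $\CR\le\SUM$ by \cite{VA}. We have seen that this fails for RD channels, and we now find by how much. If $W$ is RD, then $D(p)=I(X_2;Y_1|X_1)+I(X_1;Y_2|X_2)$. Each term is at most the capacity of a one-way channel obtained by fixing the receiver's input. So Lemma \ref{lem:outer} gives $\CR(W)\le2\,\SUM(W)$.

To approach the factor $2$, define a channel $W_{q,d}$ over $\F_q$. T1 enters $(u,a)\in\F_q^d\times\F_q$, and T2 enters two such pairs, $(v,b)$ and $(v',b')$. There is a \emph{match} if $a+b=\langle u,v\rangle$. On a match T1 receives $v$ and T2 receives $u$; otherwise both receive the zero vector. In addition, T1 receives $(u',\langle u',v'\rangle-b')$ with $u'$ fresh and uniform, and T2 receives an independent fresh uniform element of $\F_q^d\times\F_q$. This channel is RD, and $A(p)=(2d+1)\log q$ for all $p$.

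Let T2 enter the fresh pair received at time $i$ as $(v',b')$ at time $i+1$, and as $(v,b)$ at time $i+2$. Let T1 enter at time $i+2$ the pair it received at time $i+1$. This is always a match, after which both know the uniform triple $(u,v,b)$. Together with Lemma \ref{lem:outer}, this gives
\begin{equation}\label{eq:crq}
\CR(W_{q,d})=(2d+1)\log q .
\end{equation}

To bound transmission we first need an entropy inequality. Let $\mathbf M$ be the $0$--$1$ matrix of matches, with rows $(u,a)$ and columns $(v,b)$, and let $\mathbf J$ be the all-ones matrix. Then $\mathbf E=\mathbf M-\mathbf J/q$ is the sum, over the nontrivial additive characters $\chi$, of the matrices
\[
q^{-1}\chi(a)\chi(b)\chi(-\langle u,v\rangle).
\]
Each has operator norm $q^{d/2}$, and they have mutually orthogonal row spaces and column spaces. So $\|\mathbf E\|_{2\to2}=q^{d/2}$, while $\|\mathbf E\|_{1\to\infty}\le1$.

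Put $s=(d+2)/(d+1)$, with dual exponent $s'=d+2$. The Riesz--Thorin theorem gives $\|\mathbf E\|_{s\to s'}\le q^{d/(d+2)}$. H\"older's inequality gives the same bound for $\mathbf J/q$. Now let $(S_1,S_2)$ have any law $\psi$ supported on matches, with marginals $\psi_1,\psi_2$. By Jensen's inequality,
\[
H(S_1,S_2)-\frac{H(S_1)+H(S_2)}{s}\le\log\sum_{\text{matches}}\psi_1^{1/s}\psi_2^{1/s}\le\log\bigl(2q^{d/(d+2)}\bigr).
\]
Multiplying by $d+2$ and rearranging,
\begin{equation}\label{eq:ent}
(d+1)\bigl[H(S_2|S_1)+H(S_1|S_2)\bigr]-d\,H(S_1,S_2)\le d\log q+d+2 .
\end{equation}

We combine this with a dependence balance argument \cite{HW}. Take a transmission code with messages $\omega_1,\omega_2$, and condition throughout on all the fresh variables of the channel, which are independent of the messages. Define a transcript $\Theta$ with two entries per step. The first is $\langle u',v'\rangle-b'$. The second is $(u,a,v,b)$ on a match and a blank otherwise. The transcript determines all outputs and is a function of the messages. As the messages are independent,
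\[
H(\Theta)=I(\omega_1;\Theta)+I(\omega_2;\Theta|\omega_1)\le H(\Theta|\omega_2)+H(\Theta|\omega_1).
\]
Together with Fano's inequality, this gives
\begin{align*}
n(R_1+R_2)-o(n)&\le H(\Theta|\omega_1)+H(\Theta|\omega_2)\\
&\le(d+1)\bigl[H(\Theta|\omega_1)+H(\Theta|\omega_2)\bigr]-d\,H(\Theta).
\end{align*}
Expand the last expression by the chain rule. A first entry is a function of $\omega_2$ and the past transcript, so it contributes at most $\log q$. Split a second entry into the match indicator and, on a match, the pairs $S_1=(u,a)$ and $S_2=(v,b)$. The indicator contributes at most $d+2$. Since $S_k$ is a function of $\omega_k$ and the past transcript, \eqref{eq:ent} bounds the contribution of the pairs by $d\log q+d+2$. Therefore
\[
\SUM(W_{q,d})\le(d+1)\log q+2d+4 .
\]
Comparing this with \eqref{eq:crq}, and letting first $q$ and then $d$ tend to infinity, we obtain our last result.

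\begin{theorem}\label{thm:two}
Every RD two-way channel satisfies $\CR(W)\le2\,\SUM(W)$. For every $\varepsilon>0$ there is a finite RD channel with $\CR(W)>(2-\varepsilon)\,\SUM(W)$ and $\SUM(W)>0$.
\end{theorem}
Sending extracted noise as messages is optimal for decomposing channels. For intertwined channels it can lose a fraction of the CR capacity arbitrarily close to one half, even though the two receivers' noises are independent.

\begin{thebibliography}{99}
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography---Part II: CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, 1998.
\bibitem{VA} S.~Venkatesan and V.~Anantharam, ``The common randomness capacity of a pair of independent discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, 1998.
\bibitem{Haj} S.~Hajizadeh, ``On the common randomness capacity of a special class of two-way channels,'' arXiv:1906.11231, 2019.
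\bibitem{Sha} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961.
\bibitem{ZBS} Z.~Zhang, T.~Berger, and J.~P.~M. Schalkwijk, ``New outer bounds to capacity regions of two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986.
\bibitem{HW} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.
\bibitem{GK} A.~Gohari and G.~Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.
\bibitem{GG} A.~Gonzalez-Garrido, ``New bounds on the equal-rate capacity of the binary multiplying channel,'' arXiv:2612.48512.
\bibitem{KEM} R.~Koetter, M.~Effros, and M.~M\'edard, ``A theory of network equivalence---Part I: Point-to-point channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.
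\bibitem{GMW} O.~Goldreich, S.~Micali, and A.~Wigderson, ``How to play any mental game,'' in \emph{Proc. STOC}, 1987.
\bibitem{Bea} D.~Beaver, ``Efficient multiparty protocols using circuit randomization,'' in \emph{Proc. CRYPTO}, 1991.
\bibitem{MS} P.~Mohassel and S.~Sadeghian, ``How to hide circuits in MPC: An efficient framework for private function evaluation,'' in \emph{Proc. EUROCRYPT}, 2013.
\bibitem{CK} C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988.
\bibitem{HIKN} D.~Harnik, Y.~Ishai, E.~Kushilevitz, and J.~B. Nielsen, ``OT-combiners via secure computation,'' in \emph{Proc. TCC}, 2008.
\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, ``Extracting correlations,'' in \emph{Proc. FOCS}, 2009.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, 2004.
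\bibitem{Sch} J.~P.~M. Schalkwijk, ``On an extension of an achievable rate region for the binary multiplying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{Ran} H.~Randriambololona, ``Asymptotically good binary linear codes with asymptotically good self-intersection spans,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, 2013; arXiv:1204.3057.
\bibitem{Ben} V.~E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{CsK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\bibitem{Han} T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
\bibitem{WY} A.~Winter and D.~Yang, ``Potential capacities of quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, 2016.
\end{thebibliography}
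\end{document}
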